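# GOSSIP KEEPS ADAM AWAY FROM THE EDGE OF STABILITY: A SHARP CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Language models trained with gossip averaging have been observed to remain stable at learning rates that destabilize all-reduce training. We prove such a separation on noisy quadratics and identify its cause. When parameters are averaged but momentum buffers stay local, the disagreement among workers can lose stability before their mean does. The disagreement then inflates Adam's second moment, which holds the averaged model strictly below its edge of stability. In the limit $\beta_2\to1$, one explicit number $\Gamma$, determined by $\beta_1$ and the communication protocol, decides the outcome. If $\Gamma>1$, the loss of the averaged model is bounded **uniformly over all learning rates** $\eta$. If $\Gamma<1$, it grows at least as $\eta^2$, as does the loss of centralized Adam at every batch size. Random pairwise gossip has $\Gamma>1$ whenever there are at least four workers and $\beta_1\ge3/4$. For a shared scalar second moment and structured random matchings, we prove the separation at fixed $\beta_2$, for learning rates and horizons exponentially large in $1/(1-\beta_2)$.

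## 1 INTRODUCTION

A learning rate that is too large can ruin a pre-training run, so the width of the usable range matters in practice. Anonymous (2026) report that the communication protocol changes this range. With eight workers and random pairwise averaging, their averaged model trains smoothly under AdamW, clipped momentum SGD, and Muon at learning rates where centralized training oscillates or reaches high loss. A control that averages all parameters after every step fails like centralized training.

The theory accompanying these experiments concerns plain SGD on scalar deep linear networks, with learning rate times sharpness below two. Both methods are stable in that regime. This leaves the central question open: **can gossip provably keep the loss low at learning rates where centralized training cannot, and which protocols do so?**

We answer this question through two features of the experiments that plain SGD lacks: momentum buffers that are not communicated, and normalized updates. A worker bouncing between the walls of a sharp valley carries enough momentum to cross the whole valley. Averaging moves it toward the center and leaves that momentum intact, so its next step can land almost twice as far out. Communication can therefore *amplify* disagreement at step sizes where the worker mean is still stable.

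Normalization turns this instability into protection. At a large learning rate, Adam's effective step size rises until something oscillates strongly enough to sustain its second moment. In centralized training, the model itself must oscillate. Under gossip, the disagreement oscillates first, and it cancels in the average.

**Our contributions.**

- **An earlier edge of stability.** We determine exactly when disagreement loses mean-square stability (Theorem 1). With eight workers, $\beta_1=0.9$, and gossip at every step, this happens at preconditioned sharpness about $24$. The centralized threshold is $38$.
- **A sharp criterion for stability at every learning rate.** For coordinatewise Adam with entirely local optimizer states, we prove the dichotomy between $\Gamma>1$ and $\Gamma<1$ (Theorem 2). It holds for every Hessian, and the advantage is unbounded with a fixed number of workers. The separation extends to nonlinear networks near a fit (Corollary 1).
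- **A finite-parameter separation.** For a shared scalar normalizer, we exclude loss spikes over exponentially long runs and an exponentially wide range of learning rates (Theorem 3).

## 2 RELATED WORK

**Adaptive Optimizers at the Edge of Stability.** Cohen et al. (2022) observed that the preconditioned sharpness of Adam (Kingma & Ba, 2015) settles at the heavy-ball stability threshold. Central flows (Cohen et al., 2024) and rod flows (Regis & Chewi, 2026) model how oscillations feed the second moment and regulate the step size. We take this feedback picture from those works, and our centralized lower bound confirms what it predicts. Banman et al. (2022) showed that covariate shift can destabilize momentum SGD by parametric resonance. Here communication plays the corresponding role.

**Decentralized Training.** The idea that disagreement adjusts the effective learning rate is due to Zhang et al. (2021). Their supporting theorem is a one-step smoothing statement that assumes Gaussian worker deviations. Zhu et al. (2023) relate these deviations to sharpness-aware minimization, and Wang & Johansson (2026) compute their stationary variance without momentum. Vogels et al. (2023) determine admissible learning rates for gossip SGD on random quadratics. Sharma et al. (2026) study mean-square stability of outer momentum. Convergence analyses with mixed momentum (Yu et al., 2019) or local Adam states (Wang et al., 2024) treat disagreement as an additional error. To our knowledge, no earlier result gives gossip a loss bound independent of the learning rate in a setting where centralized training has none.

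Our proofs adapt standard tools: expected gossip projections (Boyd et al., 2006), moment equations for jump linear systems (Costa et al., 2005), and two-timescale averaging (Borkar, 1997). We prove the versions we need.

## 3 NOTATIONS AND PRELIMINARIES

### 3.1 Decentralized Adam

Let $F\in\mathbb R^{r\times d}$ have rank $r$ and nonzero columns $F_k$. The excess loss and worker gradients are

$$L(\theta)=\tfrac12\|F(\theta-\theta_*)\|^2,\qquad g_{i,t}=F^\top(z_{i,t}+\sigma\xi_{i,t}),\qquad z_{i,t}=F(\theta_{i,t}-\theta_*).$$

The Hessian $F^\top F$ may be singular and nondiagonal, and $h$ denotes its top eigenvalue. The $\xi_{i,t}$ are iid and centered, with finite fourth moments and covariance $\Sigma\succ0$. We normalize $\operatorname{tr}\Sigma=1$ and take $\sigma>0$.

Write $\beta=\beta_1\in[0,1)$ and $\varepsilon=1-\beta_2$. With coordinatewise operations, the $m\ge2$ workers run

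$$
\begin{aligned}
\mu_{i,t+1}&=\beta\mu_{i,t}+(1-\beta)g_{i,t},\qquad v_{i,t+1}=(1-\varepsilon)v_{i,t}+\varepsilon g_{i,t}^2,\\
\theta_{i,t+1}&=\sum_j(W_{t+1})_{ij}\big(\theta_{j,t}-\eta\,\mu_{j,t+1}/\sqrt{v_{j,t+1}}\big).
\end{aligned}\tag{1}
$$

We evaluate the worker mean $\bar\theta_t$. Centralized Adam has one state $\theta^C_t$ and averages $m'\ge1$ independent gradients at that state. The matched comparator has $m'=m$.

All methods start from the same $\theta_0$, with $\mu_0=0$ and $v_0=(\eta h)^2\mathbf 1$. The initial effective step is thus $1/h$, and the decay of $v_0$ acts as a warm-up (cf. Kalra & Barkeshli, 2024).

Communication occurs every $H\ge1$ steps, and $W_t=I$ otherwise. At communication times, the $W_t$ are iid orthogonal projections fixing $\mathbf 1$, independent of the noise. Their law is invariant under a transitive group of worker permutations, and

$$\mathbb EW=J+q(I-J),\qquad J=\mathbf 1\mathbf 1^\top/m,\qquad 0\le q<1.$$

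Three protocols are of particular interest.

- *Random matching* averages the pairs of a uniform perfect matching. It has $q=\frac{m-2}{2(m-1)}$ and is the protocol of Anonymous (2026).
- *XOR matching* labels workers by binary strings, with $m$ a power of two. It draws a uniform nonzero string $s$ and pairs $i$ with $i\oplus s$. It has the same $q$, and equals random matching when $m=4$.
- *Global averaging* has $W=J$ and $q=0$.

### 3.2 Preconditioned Sharpness

Define

$$A(v)=\eta F\operatorname{diag}(v)^{-1/2}F^\top,\qquad \lambda(v)=\lambda_{\max}(A(v)).$$

We call $\lambda(v)$ the preconditioned sharpness; it includes the factor $\eta$. Write $\mu_{i,t}=F^\top\nu_{i,t}$. If every second moment is frozen at $v$, then along an eigenvector of $A(v)$ with eigenvalue $\alpha$, update (1) becomes

$$\nu_{t+1}=\beta\nu_t+(1-\beta)(z_t+n_t),\qquad z_{t+1}=W_{t+1}(z_t-\alpha\nu_{t+1}).\tag{2}$$

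Here $z_t,\nu_t$ and the noise $n_t$ have one entry per worker. The worker mean follows the heavy-ball recursion, which is stable exactly for

$$0<\alpha<\alpha_C:=\frac{2(1+\beta)}{1-\beta}.$$

With a frozen common preconditioner, the gossip mean therefore coincides with matched centralized training. Any advantage must come through adaptation.

## 4 WHY GOSSIP STABILIZES TRAINING: DISAGREEMENT REACHES THE EDGE FIRST

### 4.1 The disagreement edge

Put $\tau=1+\beta-(1-\beta)\alpha$ and define

$$k_0=1,\qquad k_1=\beta,\qquad k_{t+1}=\tau k_t-\beta k_{t-1}.$$

Thus $k_t(\alpha)$ is the momentum of an isolated noiseless worker, $t$ steps after it is placed at the minimizer with unit momentum. Let

$$R(\alpha)=\mathbb E\,k_T(\alpha)^2,\qquad \mathbb P(T=jH)=(1-q)q^{j-1}\quad(j\ge1).$$

**Theorem 1 (The disagreement edge).** *Let $0\le\alpha\le\alpha_C$. In the noiseless system (2), deviations from the worker mean decay exponentially in mean square from every initial state if and only if $R(\alpha)<1$. Moreover,*

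$$\Gamma:=\max_{0\le\alpha\le\alpha_C}R(\alpha)=R(\alpha_C)=\mathbb E\,\bar k_T^2,\qquad \bar k_t=\frac{\beta(2-\beta^{t-1}-\beta^t)}{1-\beta}.\tag{3}$$

*If $\Gamma>1$, the first positive solution $\alpha_D$ of $R(\alpha)=1$ satisfies $2(1+\beta)^2\le\alpha_D<\alpha_C$. For $H=1$,*

$$R(\alpha)=\frac{(1-q)\beta^2\,[(1+q)(1+q\beta)-2q\tau]}{(1-q\beta)\,[(1+q\beta)^2-q\tau^2]}.\tag{4}$$

The proof is in Appendix B. For random matching with $m=8$, $H=1$, and $\beta=0.9$, formula (4) gives $\Gamma\approx7.29$ and $\alpha_D\approx23.99$, whereas $\alpha_C=38$.

Both matching protocols have $q\ge1/3$ when $m\ge4$. Since $\bar k_1=\beta$ and $\bar k_t\ge\beta(2+\beta)$ for $t\ge2$, they satisfy

$$\mathbb E\log\bar k_T\ge\tfrac13\log\big(\beta^3(2+\beta)\big)>0\qquad\text{for all }H\ge1,\ \beta\ge3/4.\tag{5}$$

Jensen's inequality then gives $\Gamma>1$.

### 4.2 Stability at every learning rate

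We now let every worker adapt its own second moment, as in (1). Define

$$\phi(\alpha)=\frac{\alpha\,\alpha_C}{2(\alpha_C-\alpha)},\qquad \varkappa=\frac{\sum_k\|F_k\|^4}{\alpha_C^2},\qquad S_0=2\log\frac{2dh^2}{\varkappa}.$$

**Theorem 2 (Sharp stability criterion).** *Assume $\Gamma\ne1$. Fix $\eta,\sigma,S>0$ and put $N=\lfloor S/\varepsilon\rfloor$. As $\varepsilon\to0$, the average losses $N^{-1}\sum_{t<N}L(\bar\theta_t)$ and $N^{-1}\sum_{t<N}L(\theta_t^C)$ converge in probability to constants $\mathcal L^D(\eta,S)$ and $\mathcal L^C(\eta,S)$.*

*(a) If $\Gamma>1$, then for every $\eta$ and $S$,*

$$\mathcal L^D(\eta,S)\le\frac{\phi(\alpha_D)}{2m}\,\sigma^2.$$

*(b) For every $m'\ge1$, every $\eta$, and $S\ge S_0$,*

$$\mathcal L^C(\eta,S)\ge\frac{\varkappa}{8h}\,\eta^2-\frac{\sigma^2}{2m'}.$$

*(c) Suppose that $\Gamma<1$, or that the momentum buffers are also mixed by $W_t$ after each step. Then for every $\eta$ and $S\ge S_0$, with $C$ depending only on $\beta,q,H$,*

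$$\mathcal L^D(\eta,S)\ge\frac{\varkappa}{8h}\,\eta^2-C\sigma^2.$$

*(d) Each worker's preconditioned sharpness at step $\lfloor s/\varepsilon\rfloor$ has a deterministic limit in probability. As $\eta/\sigma\to\infty$, this limit tends to $\alpha_D$ in case (a) and to $\alpha_C$ in cases (b) and (c), uniformly over $s\ge4\log\alpha_C$.*

The proof is in Appendix C. The criterion involves neither the Hessian nor the noise level. Part (d) shows that gossip does not obtain stability by stalling: its preconditioned sharpness remains a fixed fraction of the centralized value.

The oscillation is displaced into the individual workers, each of which has average loss $\Omega(\eta^2)$ for large $\eta$. Averaging $m$ runs that never communicate would still leave $\Omega(\eta^2/m)$. Both facts are proved in Appendix C.3. Gossip removes the $\eta^2$ term from the averaged model altogether.

**Table 1:** The criterion for eight workers, compared with Anonymous (2026).

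| Protocol | $\beta$ | $H$ | $\Gamma$ | Reported counterpart |
|---|---|---|---|---|
| Random matching | 0.9 | 5 | 99.6 | AdamW: stable |
| Random matching | 0.95 | 1 | 9.14 | Momentum SGD and Muon: stable |
| Global averaging | 0.95 | 1 | 0.90 | Local SGD control: unstable |
| Global averaging | 0.9 | 2 | 6.81 | Not reported |

The criterion separates the reported successes from the failed control. This agreement is only suggestive, particularly because clipping and Muon normalize differently from (1). The theorem also makes two testable predictions. Communicating momentum should remove this protection, while global parameter averaging every two steps should provide it.

**Corollary 1 (Nonlinear networks near a fit).** *Let $f:\mathbb R^d\to\mathbb R^r$ be $C^1$, with $f(\theta_*)=y$ and $Df(\theta_*)$ of rank $r$. Use $L=\frac12\|f-y\|^2$, gradients $Df^\top(f-y+\sigma\xi)$, and $\theta_0=\theta_*$. Suppose $\Gamma>1$. For all $M,\delta>0$, there are $\tilde\eta,\varepsilon,N$ such that, for $\eta=\tilde\eta\sigma$ and all sufficiently small $\sigma$, with probability at least $1-\delta$,*

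$$\frac1N\sum_{t<N}L(\bar\theta_t)\le\frac{\phi(\alpha_D)}m\sigma^2,\qquad \frac1N\sum_{t<N}L(\theta^C_t)\ge M\sigma^2.$$

This includes the deep linear networks of Anonymous (2026). It also allows several prediction directions, for which their sharpness comparison can reverse sign.

### 4.3 An exponential range at fixed $\beta_2$

In Theorem 2, how close $\beta_2$ must be to one depends on $\eta$. We obtain a quantitative result when the workers share one scalar second moment:

$$v_{t+1}=(1-\varepsilon)v_t+\frac\varepsilon m\sum_i\|g_{i,t}\|^2,\qquad v_0=(\eta h)^2.\tag{6}$$

This requires aggregating one number per step. The matched centralized method uses the squared norm of its own averaged gradient.

**Theorem 3 (No spikes over an exponential range).** *Use (6), XOR matching, and Gaussian noise. Suppose $\beta>0$ and $\mathbb E\log\bar k_T>0$, as holds under (5). There are $c_0,C_0,\varepsilon_0>0$, depending only on $F,\Sigma,m,H,\beta$, with the following property. If*

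$$\varepsilon\le\varepsilon_0,\qquad \sigma+\sqrt{L(\theta_0)}\le\eta\le\sigma e^{c_0/\varepsilon},\qquad C_0/\varepsilon\le N\le e^{c_0/\varepsilon},$$

*then with probability at least $1-1/N$,*

$$L(\bar\theta_t)\le C_0e^{-c_0t\sqrt\varepsilon/\log N}L(\theta_0)+C_0\sigma^2\log N\qquad\text{for every }t\le N,$$

*whereas*

$$\frac1N\sum_{t<N}L(\theta_t^C)\ge c_0\eta^2-C_0\sigma^2\log N.$$

The proof, in Appendix D, is a barrier argument. To reach $\alpha_C$, the preconditioned sharpness must spend order $1/\varepsilon$ steps crossing an interval in which disagreement grows exponentially. That growth raises $v_t$ before the crossing is complete.

## 5 CONCLUSION

Averaging parameters without averaging momentum can give disagreement an earlier edge of stability than the mean. An adaptive optimizer then settles at that earlier edge and leaves the averaged model strictly stable. On noisy quadratics with slow adaptation, $\Gamma=1$ is the exact boundary between a loss bounded over all learning rates and one that grows at least quadratically.

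## A DISCUSSION AND LIMITATIONS

**Mathematical scope.** The theorems concern quadratics with additive noise, and Corollary 1 is a local small-noise statement. We omit bias correction, weight decay, and Adam's denominator offset. The bound in Theorem 2(a) is uniform in $\eta$ and $S$, but convergence to the limit is not claimed to be uniform. Theorem 3 is quantitative at the cost of a shared normalizer and XOR matching. Its constants are not evaluated, so it does not certify a particular value such as $\beta_2=0.95$. The case $\Gamma=1$ and a fixed-$\beta_2$ theorem with local second moments remain open.

**Interpretation.** The results establish robustness to the learning rate. They do not claim that gossip beats optimally tuned centralized training. We report no experiments, and whether this mechanism dominates in Transformer training remains to be tested.

## B PROOF OF THE DISAGREEMENT EDGE

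### B.1 Reduction to a scalar reset process

Consider the scalar step

$$\nu^+=\beta\nu+(1-\beta)(z+n),\qquad z^+=z-\alpha\nu^+.\tag{B.1}$$

The *reset process* follows (B.1). At each multiple of $H$, it then independently sets $z$ to zero with probability $1-q$, leaving $\nu$ unchanged.

In (2), put $z^\perp=(I-J)z$ and $\nu^\perp=(I-J)\nu$, and consider

$$\big(\mathbb E\|z^\perp\|^2,\ \mathbb E\langle z^\perp,\nu^\perp\rangle,\ \mathbb E\|\nu^\perp\|^2\big).$$

A local step updates this triple exactly as (B.1) updates $(\mathbb Ez^2,\mathbb Ez\nu,\mathbb E\nu^2)$, with noise variance multiplied by $m-1$. Since $W^\top W=W$, communication multiplies its entries by $(q,q,1)$. A random reset does the same. The two processes therefore have the same second-moment recursion.

If momentum is also mixed, the multipliers are $(q,q,q)$. This corresponds to resetting both variables.

We will also use the energy

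$$E_\alpha(z,\nu)=z^2+\alpha z\nu+\tfrac14\alpha\alpha_C\nu^2=(z+\tfrac\alpha2\nu)^2+\tfrac14\alpha(\alpha_C-\alpha)\nu^2.$$

With $u=\nu^++\nu$, step (B.1) gives $z+n=\frac{\alpha_C}4(\nu^+-\nu)+\frac u2$. Hence

$$E_\alpha(z^+,\nu^+)-E_\alpha(z,\nu)=-\alpha u\big[z-\tfrac{\alpha_C}4(\nu^+-\nu)\big]=-\tfrac\alpha2u^2+\alpha nu.\tag{B.2}$$

### B.2 Proof of Theorem 1

**Stability.** The noiseless step matrix has characteristic polynomial $x^2-\tau x+\beta$. For $0\le\alpha\le\alpha_C$, its roots $x_1,x_2$ lie in the closed unit disc, so its powers grow at most linearly.

The gaps between resets are iid copies of $T$. A gap of length $T$ maps $(0,\nu)$ to $(0,k_T\nu)$. If $R<1$, the exponential tail of $T$ gives some $b>1$ with $\mathbb E[b^Tk_T^2]<1$ and $\mathbb E[b^TT^3]<\infty$. Summing over cycles,

$$\sum_tb^t\,\mathbb E(z_t^2+\nu_t^2)\le C(z_0^2+\nu_0^2)\sum_{j\ge0}\big(\mathbb E[b^Tk_T^2]\big)^j<\infty.$$

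This proves exponential decay. If $R\ge1$, starting from $(0,1)$ gives $\sum_t\mathbb E\nu_t^2\ge\sum_jR^j=\infty$.

**The maximum.** For $\beta=0$, all $k_t$ with $t\ge1$ vanish. Otherwise write

$$k_t=\beta(y_t-y_{t-1}),\qquad y_t=\sum_{j=0}^{t-1}x_1^jx_2^{t-1-j}.$$

At the fixed product $|x_1x_2|=\beta$, the sum of the absolute values of these terms is an even convex function of $\log|x_1/x_2|$. It is therefore largest when the moduli are $1$ and $\beta$. Thus $|y_t|\le(1-\beta^t)/(1-\beta)$ and $|k_t|\le\bar k_t$. At $\alpha_C$, the roots are $-1$ and $-\beta$, so equality holds. This proves (3). Dominated convergence shows that $R$ is continuous.

**Location of the edge.** At $\alpha=0$ we have $k_t=\beta^t$. For $0<\alpha<\alpha_C$, one noiseless step from $(0,1)$ has energy $\alpha\alpha_C\beta^2/4$. By (B.2),

$$k_t^2\le\frac{\beta^2\alpha_C}{\alpha_C-\alpha}\qquad(t\ge1).$$

This is below one when $\alpha<2(1+\beta)^2$. Continuity and $R(\alpha_C)>1$ give the stated bounds on $\alpha_D$.

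**The case $H=1$.** Put $a=\sum_{t\ge1}q^{t-1}k_t^2$ and $b=\sum_{t\ge1}q^{t-1}k_tk_{t-1}$. The recursion gives

$$b=\beta+q(\tau a-\beta b),\qquad a=\beta^2+q\big[\tau^2a-2\beta\tau b+\beta^2(1+qa)\big].$$

Eliminating $b$ and using $R=(1-q)a$ proves (4). ∎

### B.3 Stationary variances

Give each worker in (2) independent noise of unit variance. The mean satisfies

$$\bar z_{t+1}=\tau\bar z_t-\beta\bar z_{t-1}-(1-\beta)\alpha\bar n_t.$$

For $0<\alpha<\alpha_C$, this second-order autoregression has stationary variance

$$\frac{(1-\beta)(1+\beta)\alpha^2}{m[(1+\beta)^2-\tau^2]}=\frac{\phi(\alpha)}m.$$

Let $\psi(\alpha)$ be the stationary value of $m^{-1}\mathbb E\|z^\perp\|^2$, averaged over a period of $H$ steps.

**Lemma B.1.** *If $\Gamma>1$, then $\psi$ is continuous on $[0,\alpha_D)$ and tends to infinity at $\alpha_D$. If $\Gamma<1$, or if momentum is mixed, it is continuous on $[0,\alpha_C]$ and bounded in terms of $\beta,q,H$.*

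*Proof.* By Appendix B.1, $\psi$ is $(m-1)/m$ times the corresponding variance of the reset process with unit noise. Wherever $R<1$, the one-period second-moment map has spectral radius below one. Its stationary solution is therefore continuous in $\alpha$. Resetting both variables makes the cycle multiplier zero, so the same conclusion then holds on all of $[0,\alpha_C]$.

For the divergence, let $V$ be the stationary variance of $\nu$ at a communication time. The last strictly earlier reset occurred $T$ steps before. The momentum at that reset is independent of $T$ and of later noise. Retaining only the last noise contribution gives $V\ge RV+(1-\beta)^2$. Hence $V\to\infty$ as $\alpha\uparrow\alpha_D$.

Finally, $\nu$ is a convex combination of past values of $z+n$. Thus $V$ is at most $H$ times the period average of $\mathbb Ez^2+1$. ∎

## C PROOF OF THE SHARP STABILITY CRITERION

Set $\alpha_e=\alpha_D$ in case (a) and $\alpha_e=\alpha_C$ otherwise. Centralized Adam is included by taking $m=1$, $\psi=0$, and noise level $\sigma/\sqrt{m'}$. In every case, $\alpha_e\ge2$, and

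$$\chi=1+\phi/m+\psi$$

is continuous on $[0,\alpha_e)$ and diverges at $\alpha_e$.

### C.1 The slow equation stays below the first edge

Let $\mathcal U=\{v>0:\lambda(v)<\alpha_e\}$. For $v\in\mathcal U$, diagonalizing $A(v)$ and applying Appendix B shows that the full frozen system is exponentially mean-square stable. Write $\langle\cdot\rangle_v$ for its stationary expectation averaged over one period. Its second moments solve a nonsingular linear system with smooth coefficients, so they are smooth in $v$.

Put $y=z_i+\sigma\xi_i$ and $G_k(v)=\langle(F_k^\top y)^2\rangle_v$. By transitivity, $G_k$ does not depend on $i$. If $e$ is a unit eigenvector of $A(v)$ with eigenvalue $\alpha$, Appendix B.3 gives

$$\langle(e^\top y)^2\rangle_v=\sigma^2\chi(\alpha)\,e^\top\Sigma e,\qquad \ell(v):=\tfrac12\langle\|\bar z\|^2\rangle_v=\frac{\sigma^2}{2m}\operatorname{tr}\big(\phi(A(v))\Sigma\big).\tag{C.1}$$

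Consider

$$\dot{\bar v}=G(\bar v)-\bar v,\qquad \bar v(0)=(\eta h)^2\mathbf 1.\tag{C.2}$$

**Lemma C.1.** *The solution exists for all $s\ge0$ and stays in a compact subset of $\mathcal U$.*

*Proof.* Let $\varsigma=\lambda_{\min}(\Sigma)$. Choose $\Xi$ larger than both $\max_{[0,1]}\chi$ and $d^2h\eta^2/(\varsigma\sigma)^2$. Let $a\in(1,\alpha_e)$ be the first point where $\chi(a)=\Xi$.

Initially $\lambda=1$. Suppose that $\lambda$ reaches $a$ for the first time, and let $e$ be a unit top eigenvector at that time. Put

$$p_k=\eta/\sqrt{\bar v_k},\qquad w_k=p_k(F_k^\top e)^2/a.$$

The $w_k$ sum to one, and (C.2) gives

$$e^\top\dot Ae=\frac a2\Big(1-\sum_kw_kG_k/\bar v_k\Big).\tag{C.3}$$

By (C.1), $G_k\le h\sigma^2\Xi$ and $\langle(e^\top y)^2\rangle\ge\varsigma\sigma^2\Xi$. Apply Cauchy–Schwarz twice, starting from $a\,e^\top y=\sum_kp_k(F_k^\top e)(F_k^\top y)$:

$$a\varsigma\sigma^2\Xi\le d\sum_kw_kp_kG_k\le d\eta\Big(\sum_kw_kG_k/\bar v_k\Big)^{1/2}(h\sigma^2\Xi)^{1/2}.$$

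Our choice of $\Xi$ therefore makes (C.3) negative. But $e^\top Ae<a$ at all earlier times, which is a contradiction.

Thus $\lambda<a$ throughout. It follows that $G$, and hence $\bar v$, is bounded above. Also $p_k\|F_k\|^2\le\lambda<\alpha_C$, so

$$\bar v_k\ge\eta^2\|F_k\|^4/\alpha_C^2.\tag{C.4}$$

These bounds give compactness and global existence. ∎

### C.2 From the slow equation to the actual iterates

Let $Z_t=(z_{i,t},\nu_{i,t})_{i\le m}$ and $\bar v_t=\bar v(\varepsilon t)$.

**Lemma C.2.** *Fix $\eta,\sigma,S$. As $\varepsilon\to0$, we have $\max_{i,\,t\le N}\|v_{i,t}-\bar v_t\|\to0$ in probability. For every quadratic form $Q$,*

$$\varepsilon\sum_{t<N}Q(Z_t)\to\int_0^S\langle Q\rangle_{\bar v(s)}\,ds\quad\text{in probability}.$$

*Proof.* With $\mathbf v_t=(v_{i,t})_i$, the update has the form

$$Z_t=M_t(\mathbf v_t)Z_{t-1}+D_t(\mathbf v_t)\xi_{t-1}.$$

The matrix functions are random only through $W_t$. They are uniformly bounded and Lipschitz near the path of (C.2). Let $Z_t^\circ$ use the same initial state and randomness, with every $v_{i,t}$ replaced by $\bar v_t$. Denote its gradients by $g^\circ_{i,t}$ and its homogeneous propagator from time $l$ to time $t$ by $\Phi_{t,l}$. Let $\mathcal F_l$ contain the noise before time $l$ and the mixing matrices through time $l$. Below, $\|\cdot\|_p$ is the $L^p$ norm.

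*Step 1: stability in a moment above two.* By frozen stability and compactness, there is a fixed $b$ such that, for small $\varepsilon$,

$$\mathbb E\|\Phi_{l+b,l}x\|^2\le\|x\|^2/4\qquad\text{for all }x\text{ and }l\le N.$$

These matrices have a deterministic norm bound $B\ge1$. Choose $p\in(2,4]$ with $B^{p-2}\le2$. Then $\mathbb E\|\Phi_{l+b,l}x\|^p\le\|x\|^p/2$. Independence of successive blocks gives $\rho<1$ with

$$\|\Phi_{t,l}Y\|_p\le C\rho^{t-l}\|Y\|_p\tag{C.5}$$

for every $\mathcal F_l$-measurable $Y$. In particular, $\|Z_t^\circ\|_p\le C$.

*Step 2: averaging the reference process.* Fix $n$. For $t\ge n$, let $Z_t^{(n)}$ be the state of the system frozen at $\bar v_t$ and started from zero at time $t-n$. Then

$$\|Z_t^\circ-Z_t^{(n)}\|_2\le C\rho^n+C_n\varepsilon.$$

For a quadratic form $Q(Z,\xi)$, the variables $Q(Z_t^{(n)},\xi_t)$ have variance at most $C_n$. They are independent along each residue class modulo $n+1$. By Kolmogorov's inequality, $\varepsilon$ times their maximal centered partial sum tends to zero in probability. Their means, averaged over a period, differ from $\langle Q\rangle_{\bar v_t}$ by at most $C\rho^n+C_n\varepsilon$. Letting $\varepsilon\to0$ and then $n\to\infty$ yields

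$$\max_{t\le N}\Big|\varepsilon\sum_{l<t}Q(Z_l^\circ,\xi_l)-\int_0^{\varepsilon t}\langle Q\rangle_{\bar v(s)}\,ds\Big|\to0\tag{C.6}$$

in probability.

Let $v_{i,t}^\circ$ follow the second-moment recursion driven by $g_{i,t}^\circ$. Apply (C.6) to the squared gradient coordinates and use the discrete Gronwall inequality. This gives $\max_{i,\,t\le N}\|v_{i,t}^\circ-\bar v_t\|\to0$ in probability.

*Step 3: closing the feedback loop.* For $\Lambda,\delta>0$, put $\delta_t=\delta e^{\Lambda\varepsilon t}$. We take $\delta e^{\Lambda S}$ small, and the constants below do not depend on $\Lambda,\delta,\varepsilon$. Let $t_*$ be the first time when $\max_i\|v_{i,t}-\bar v_t\|>\delta_t$.

The difference $\Delta_t=Z_t-Z_t^\circ$ equals $\sum_{l=1}^t\Phi_{t,l}e_l$. Here $e_l$ is $\mathcal F_l$-measurable and, on $\{l<t_*\}$,

$$\|e_l\|\le C\delta_l\big(\|\Delta_{l-1}\|+\|Z_{l-1}^\circ\|+\|\xi_{l-1}\|\big).$$

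By (C.5), the numbers $a_t=\|\Delta_t1_{t<t_*}\|_p$ satisfy

$$a_t\le C\sum_{l=1}^t\rho^{t-l}\delta_l(1+a_{l-1}).$$

Induction gives $a_t\le C\delta_t\le1$. Consequently,

$$Y_l=\delta_l^{-1}1_{l<t_*}\max_i\|g_{i,l}^2-(g_{i,l}^\circ)^2\|\quad\text{satisfies}\quad\|Y_l\|_{p/2}\le C.$$

For $t\le\min(t_*,N)$, Hölder's inequality gives

$$\frac{\|v_{i,t}-v_{i,t}^\circ\|}{\delta_t}\le\varepsilon\sum_{l<t}e^{-\Lambda\varepsilon(t-l)}Y_l\le\Lambda^{-(1-2/p)}\Big(\varepsilon\sum_{l<N}Y_l^{p/2}\Big)^{2/p}.$$

The last factor has bounded expectation. Step 2 and Markov's inequality imply

$$\limsup_{\varepsilon\to0}\mathbb P(t_*\le N)\le C\Lambda^{-(1-2/p)}.$$

Moreover,

$$\mathbb E\Big[1_{t_*>N}\,\varepsilon\sum_{t<N}|Q(Z_t)-Q(Z_t^\circ)|\Big]\le C\delta e^{\Lambda S}.$$

Choose $\Lambda$ large and then $\delta$ small. Together with (C.6), these bounds prove both claims. ∎

### C.3 Proof of Theorem 2

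By Lemma C.2, the limiting average loss is $S^{-1}\int_0^S\ell(\bar v(s))\,ds$.

**Part (a).** Lemma C.1 gives $A(\bar v(s))\prec\alpha_DI$. Since $\phi$ is increasing and $\operatorname{tr}\Sigma=1$, (C.1) bounds $\ell(\bar v(s))$ by $\phi(\alpha_D)\sigma^2/(2m)$ at every $s$.

**Parts (b) and (c).** Put $V=\sum_k\bar v_k$ and $\mathcal G=\sum_kG_k(\bar v)$. By (C.4), $V\ge\varkappa\eta^2$. Also,

$$\int_0^se^{-(s-u)}\mathcal G(u)\,du=V(s)-e^{-s}dh^2\eta^2.$$

This quantity is nonnegative, and is at least $\varkappa\eta^2/2$ for $s\ge S_0/2$. Integrating over $s\in[0,S]$ gives

$$\frac1S\int_0^S\mathcal G\,ds\ge\frac{\varkappa\eta^2}4\qquad(S\ge S_0).\tag{C.7}$$

On the other hand,

$$\mathcal G/h\le\langle\|z_i\|^2\rangle+\sigma^2=2\ell+\sigma^2\operatorname{tr}\big(\psi(A)\Sigma\big)+\sigma^2.\tag{C.8}$$

In case (b), $\psi=0$ and the noise variance is $\sigma^2/m'$. In case (c), $\psi$ is bounded by Lemma B.1. Combining (C.7) and (C.8) proves both lower bounds.

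**Part (d).** Convergence to $\lambda(\bar v(s))$ follows from Lemma C.2. Fix $a\in(1,\alpha_e)$. Whenever $\lambda\le a$, we have $G_k\le h\sigma^2\max_{[0,a]}\chi$. By (C.4), this is at most $\bar v_k/2$ when $\eta/\sigma$ is large. Hence $\dot A\succeq A/4$ whenever $\lambda\le a$. The sharpness therefore reaches $a$ by time $4\log a$ and cannot fall below it afterward. Lemma C.1 keeps it below $\alpha_e$. ∎

**Individual workers and independent runs.** Inequalities (C.7) and (C.8) also hold in case (a). They bound each worker's limiting average loss below by $\varkappa\eta^2/(8h)-\sigma^2/2$. If workers never communicate, the same proof applies with $\alpha_e=\alpha_C$ and $\psi=(1-1/m)\phi$. Then $\langle\|z_i\|^2\rangle=2m\ell$, so the averaged model retains $1/m$ of this lower bound.

### C.4 Proof of Corollary 1

Apply Theorem 2 to $F=Df(\theta_*)$ with unit noise level and $S=S_0$. Coordinates with zero columns do not move in this quadratic model and may be deleted. Choose $\tilde\eta$ so that the centralized limit exceeds $M$. Then choose $\varepsilon$ so that both desired inequalities hold strictly in the quadratic model with probability above $1-\delta/2$.

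For the nonlinear model, rescale the state as $((\theta-\theta_*)/\sigma,\mu/\sigma,v/\sigma^2)$. Its last component is at least $(1-\varepsilon)^t(\tilde\eta h)^2>0$. Since $f$ is $C^1$, induction over the $N$ steps shows that this state converges pathwise to the quadratic one as $\sigma\to0$. The losses divided by $\sigma^2$ converge as well, which proves the claim. ∎

## D PROOF OF THE EXPONENTIAL SEPARATION

Constants $c,C>0$ depend only on $F,\Sigma,m,H,\beta$. The constants in Theorem 3 are chosen last.

Put $\lambda_t=\eta h/\sqrt{v_t}$, so $\lambda_0=1$. For $\varepsilon\le\min(1/2,1-\beta)$, both methods satisfy

$$\lambda_{t+1}\le e^\varepsilon\lambda_t,\qquad \lambda_t\|\nu_{i,t}\|\le C\eta/\sqrt\varepsilon.\tag{D.1}$$

The first bound follows from $v_{t+1}\ge(1-\varepsilon)v_t$. The second follows from injectivity of $F^\top$ and

$$\|\mu_{i,t}\|^2\le\sum_{j<t}\beta^j\|g_{i,t-1-j}\|^2\le mv_t/\varepsilon.$$

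### D.1 A growth lemma

**Lemma D.1.** *Let $X_j\in[0,\infty]$ be adapted to a filtration $\mathcal H_j$, with $X_{j+1}\ge K_jX_j-B_j$. Suppose $(K_j,B_j)$ is independent of $\mathcal H_j$ and has a fixed law $(K,B)$, where $K>0$ is bounded and $B\ge0$. Assume that, for some $\kappa_0>0$,*

$$\mathbb E\log K>0,\qquad \mathbb EK^{-\kappa_0}+\mathbb E(B/K)^{\kappa_0}<\infty.$$

*Assume also that $\mathbb P(X_{j+1}\ge x\mid\mathcal H_j)\ge\pi(x)>0$ for every finite $x$. Then $\mathbb P(X_j\le e^{cj})\le e^{-cj}$ for some $c>0$ depending only on that law and $\pi$.*

*Proof.* Choose $\delta\in(0,1)$ with $\mathbb E\log((1-\delta)K)>0$. Differentiating in the exponent at zero gives $\kappa\in(0,\kappa_0)$ with

$$\rho_0:=\mathbb E\big((1-\delta)K\big)^{-\kappa}<1.$$

For $x_0\ge1$, put $f(x)=\min\{1,(x/x_0)^{-\kappa}\}$, with $f(\infty)=0$. If $X_j=x\ge x_0$, then

$$\mathbb E[f(X_{j+1})\mid\mathcal H_j]\le\rho_0f(x)+\mathbb P(B>\delta Kx)\le\big[\rho_0+C(\delta x_0)^{-\kappa_0}\big]f(x).$$

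Fix $x_0$ so that the bracket is below one. If $x<x_0$, then $f(x)=1$ and the conditional expectation is at most $1-\pi(2x_0)(1-2^{-\kappa})$.

Hence $\mathbb Ef(X_j)\le\rho^j$ for some $\rho<1$. Markov's inequality gives $\mathbb P(X_j\le e^{cj})\le(\rho e^{\kappa c})^j$, which proves the claim for small $c$. ∎

### D.2 Gossip does not reach the edge

**Growth over one cycle.** Suppose $\alpha_1<\alpha_C$ satisfies $(1-\beta)\alpha_1\ge(1+\sqrt\beta)^2$. Run (B.1) without noise from $(0,1)$, using arbitrary step sizes $a_t\ge\alpha_1$. The ratios $\varrho_t=-\nu_{t+1}/\nu_t$ obey

$$\varrho_1=(1-\beta)a_1-\beta,\qquad \varrho_t=(1-\beta)a_t-1-\beta-\beta/\varrho_{t-1}.$$

By induction, they are at least $\sqrt\beta$ and are nondecreasing in every step size. Therefore

$$|\nu_t|\ge|k_t(\alpha_1)|\ge\beta^t.\tag{D.2}$$

Since $\beta^t\le|k_t(\alpha_1)|\le\bar k_t$, dominated convergence lets us fix $\alpha_1$ close enough to $\alpha_C$ that $\mathbb E\log|k_T(\alpha_1)|>0$. Fix also $\alpha_2\in(\alpha_1,\alpha_C)$, and note that $\alpha_1>1$.

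**The barrier.** Put $n=\lfloor\varepsilon^{-1}\log(\alpha_2/\alpha_1)\rfloor$. By (D.1), a first crossing of $\alpha_2$ must be preceded by $n$ consecutive times with $\lambda_t\in[\alpha_1,\alpha_2]$. We bound the probability of such a window with a fixed starting time.

Choose a nonzero binary string $b$ and a unit top eigenvector $e$ of $FF^\top$. Consider the Walsh component

$$\hat z=m^{-1/2}\sum_i(-1)^{b\cdot i}e^\top z_i,$$

and define $\hat\nu$ similarly. Matching by $s$ preserves $\hat z$ when $b\cdot s$ is even and sets it to zero otherwise. Thus $(\hat z,\hat\nu)$ is, path by path, a reset process with step sizes $\lambda_t$. Its noise is $\sigma\zeta_t$, where the $\zeta_t$ are iid nondegenerate centered Gaussians.

Let $t_0<t_1<\cdots$ be its reset times after the window starts. Set $X_j=|\hat\nu_{t_j}|/\sigma$ if $\lambda_t$ has remained in $[\alpha_1,\alpha_2]$ from the start through $t_j$. Otherwise set $X_j=\infty$. For each realized sequence of step sizes, linearity and (D.2) give

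$$X_{j+1}\ge K_jX_j-B_j,\qquad K_j=|k_{T_j}(\alpha_1)|,\qquad B_j=C^{T_j}\sum_{t_j\le t<t_{j+1}}|\zeta_t|,$$

where $T_j=t_{j+1}-t_j$.

These pairs are independent of the past at $t_j$. The moment conditions of Lemma D.1 hold for small $\kappa_0$, because $K_j\ge\beta^{T_j}$ and $T_j$ has an exponential tail. The last Gaussian in a cycle enters $\hat\nu_{t_{j+1}}/\sigma$ with coefficient $1-\beta$. A Gaussian's mass outside a symmetric interval is smallest when it is centered, so we may take $\pi(x)=\mathbb P((1-\beta)|\zeta|\ge x)$.

Take $j=\lfloor n/(2\mathbb ET)\rfloor$. By a Chernoff bound, $t_j$ lies inside the window except with probability $e^{-c/\varepsilon}$. If the sharpness stays in $[\alpha_1,\alpha_2]$ throughout the window, (D.1) then forces

$$X_j\le Ce^{c_0/\varepsilon}/\sqrt\varepsilon.$$

For small $c_0$ and $\varepsilon$, Lemma D.1 bounds the probability of this event by $e^{-c/\varepsilon}$. A union bound over starting times gives

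$$\mathbb P\Big(\max_{t\le N}\lambda_t>\alpha_2\Big)\le CNe^{-c/\varepsilon}.\tag{D.3}$$

### D.3 The mean is stable under the resulting step sizes

Work on the event that $\lambda_t\le\alpha_2$ for all $t\le N$. Along each eigenvector of $FF^\top$, the mean follows (B.1), with noise $n_t$ equal to a coordinate of $\sigma\bar\xi_t$. Its step sizes satisfy $c\lambda_t\le a_t\le\alpha_2$ and $a_{t+1}\le e^\varepsilon a_t$.

These step sizes can fall abruptly, so we use an energy that is monotone in $a$:

$$U_a=\frac{\alpha_C}{\alpha_C-a}E_a+\omega z^2=(1+\omega)z^2+\frac a{\alpha_C-a}\Big(z+\frac{\alpha_C}2\nu\Big)^2.$$

With $u=\nu^++\nu$, we have $2(z+n)=\alpha_C\nu^+-\frac{2\beta}{1-\beta}u$. Together with (B.2), this gives, for a step of size $a$,

$$
\begin{aligned}
U_a^+-U_a={}&-a\Big[\frac{\alpha_C\,u^2}{2(\alpha_C-a)}+\omega(\alpha_C-a)(\nu^+)^2-\frac{2\omega\beta}{1-\beta}u\nu^+\Big]\\
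&+an\Big[\frac{\alpha_C\,u}{\alpha_C-a}+2\omega\nu^+\Big].
\end{aligned}
$$

For a small fixed $\omega>0$, the first bracket is positive definite in $(u,\nu^+)$, uniformly over $a\in[0,\alpha_2]$. The pair $(z+n,\nu)$ is an invertible linear function of $(u,\nu^+)$. Young's inequality therefore gives

$$U_a^+-U_a\le-ca(z^2+\nu^2)+Can^2.$$

Changing $a_t$ to $a_{t+1}$ raises the energy by at most $C\varepsilon a_{t+1}(z^2+\nu^2)$, which is absorbed for small $\varepsilon$. Since $z^2\le U_a\le C(z^2+\nu^2)$, the energies $U_t=U_{a_t}(z_t,\nu_t)$ satisfy

$$U_{t+1}\le(1-ca_{t+1})U_t+Ca_{t+1}n_t^2.$$

Except with probability $1/(4N)$, all noise vectors through time $N$ have squared norm at most $C\log N$. Iterating and summing over eigenvectors yields

$$L(\bar\theta_t)\le C\exp\Big(-c\sum_{l=1}^t\lambda_l\Big)L(\theta_0)+C\sigma^2\log N.\tag{D.4}$$

It remains to bound $\lambda_t$ below. Except with probability $1/(4N)$, no nonconstant Walsh component goes more than $C\log N$ steps without a reset. Each starts at zero and moves by at most $C\eta/\sqrt\varepsilon$ in a local step, by (D.1). Hence

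$$\|z_{i,t}-\bar z_t\|\le C\eta\log N/\sqrt\varepsilon.$$

Combine this with (D.4) and $\eta\ge\sigma+\sqrt{L(\theta_0)}$. We obtain $v_t\le C\eta^2(\log N)^2/\varepsilon$, so $\lambda_t\ge c\sqrt\varepsilon/\log N$. Substitution into (D.4) proves the gossip bound.

### D.4 The centralized lower bound

Now let $\nu_t$ be the centralized momentum coordinate along a top eigenvector of $FF^\top$. Its noise $n_t$ is Gaussian with standard deviation $\tilde\sigma$, a fixed positive multiple of $\sigma$. Eliminating $z$ from (B.1) gives

$$\big(1+\beta-(1-\beta)\lambda_t\big)\nu_t=\nu_{t+1}+\beta\nu_{t-1}-(1-\beta)(n_t-n_{t-1}).$$

Put $\Theta=5+28/(1-\beta)$ and $b=\lfloor1/\varepsilon\rfloor$. Suppose $(1-\beta)\lambda_t\ge\Theta+2$ throughout a fixed window $I$ of $3b$ times, with middle third $I_0$. At its interior times,

$$\Theta|\nu_t|\le|\nu_{t+1}|+|\nu_{t-1}|+|n_t|+|n_{t-1}|.$$

Multiply by $2^{-\operatorname{dist}(t,I_0)}$ and sum. Adjacent weights differ by a factor of at most two, so

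$$(\Theta-4)\sum_{t\in I_0}|\nu_t|\le2\sum_{t\in I}|n_t|+4\cdot2^{-b}\max_{t\in I}|\nu_t|.$$

By (D.1), the last term is at most $\tilde\sigma$ when $c_0$ and $\varepsilon$ are small. Also, $\sum_I|n_t|\le3b\tilde\sigma$ except with probability $e^{-cb}$. The right side is then at most $7b\tilde\sigma$.

Conditionally on the past, however, $|\nu_t|\ge(1-\beta)\tilde\sigma/2$ with probability above $0.6$. Azuma's inequality gives

$$\sum_{t\in I_0}|\nu_t|\ge(1-\beta)b\tilde\sigma/4$$

except with probability $e^{-cb}$. These two bounds are incompatible with our choice of $\Theta$.

A union bound and the first inequality of (D.1) now show that, except with probability $CNe^{-c/\varepsilon}$,

$$\lambda_t\le C_1:=e^3(\Theta+2)/(1-\beta)\qquad\text{for all }t\le N.$$

Thus $v_t\ge(\eta h/C_1)^2$. Summing the second-moment recursion gives

$$\sum_{t<N}\|g_t\|^2=\sum_{t<N}v_t+\frac{v_N-v_0}\varepsilon\ge\eta^2h^2\Big(\frac N{C_1^2}-\frac1\varepsilon\Big).$$

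On the noise event of Appendix D.3, $\|g_t\|^2\le4hL(\theta_t^C)+C\sigma^2\log N$. This proves the centralized bound for $N\ge2C_1^2/\varepsilon$.

Finally, choose $c_0$ and then $\varepsilon_0$ small enough that each of the two failure probabilities $CNe^{-c/\varepsilon}$ is at most $1/(4N)$ for $N\le e^{c_0/\varepsilon}$. Together with the two exceptional events in Appendix D.3, the total failure probability is at most $1/N$. This completes the proof of Theorem 3. ∎
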